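\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm,natbib}
\usepackage[margin=1.15in]{geometry}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=black]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assump}{Assumption}
\newenvironment{named}[1]{\renewcommand\theassump{#1}\begin{assump}}{\end{assump}}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbf{E}}
\newcommand{\prob}{\mathbf{P}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\D}{\bm{D}}
\newcommand{\dd}{\bm{d}}
\newcommand{\norm}[1]{\lVert#1\rVert}

\title{\sc Exposure Contrasts with Dependent Treatments: Sharp Thresholds for Sign Reversal}
\author{Claude}
\date{Autonomous unpublished manuscript}

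\begin{document}
\maketitle

\begin{abstract}
An exposure contrast compares mean outcomes at two values of a statistic such as the number of treated neighbors. \cite{leung} proves that, for count statistics and conditionally independent treatments, the contrast is a convex average of effects of moving units into treatment. We prove the same exact representation for spillover contrasts when treatments are dependent, leaving interference unrestricted. It suffices that each unit's conditional log odds ratios with the other units be nonnegative and that their maxima sum to at most $\log 4$. As the individual terms become small, the permitted sum rises to $4$. Neither constant can be increased. We also characterize the full-support assignment mechanisms under which every count contrast has the representation.

\medskip\noindent{\sc JEL Codes}: C21, C31, C57

\noindent{\sc Keywords}: interference, identification, dependent assignment, monotone coupling, log-concavity
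\end{abstract}

%----------------------------------------------------------------------
\section{Introduction}
%----------------------------------------------------------------------

Suppose $n$ units receive binary treatments $\D=(D_i)_{i=1}^n$ and the outcome $Y_i$ of each unit may respond to all of them. Spillovers are usually reported through an exposure $T_i$, such as own treatment together with the number of treated neighbors \citep{manski,aronow}. Given controls $\C_i$, the associated {\em exposure contrast} is
\begin{equation*}
  \tau(t,t')=\frac1n\sum_{i=1}^n\big(\E[Y_i\mid T_i=t,\C_i]-\E[Y_i\mid T_i=t',\C_i]\big).
\end{equation*}
\cite{leung} shows that this quantity can be negative in a randomized experiment in which treating an additional unit never lowers any outcome. His main result, Theorem 1 of that paper, excludes such reversals for count exposures when treatments are independent given the controls. The contrast is then an average of differences $Y_i(\dd)-Y_i(\dd')$ with $\dd\ge\dd'$.

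Independence fails when units react to one another's realized choices or share unobserved shocks to take-up. One might hope to recover an approximate representation when dependence is weak, but an approximation cannot determine the sign of a small effect. We show that the representation remains exact over an explicit range of dependence. The range does not depend on the population size, the size of the neighborhood being counted, the counts being compared, or the units' baseline propensities.

Our main result, Theorem \ref{tmain}, covers the usual spillover contrasts, which vary the number of treated neighbors at a fixed own treatment. Let $J_{jk}$ be the largest log odds ratio between $D_j$ and $D_k$ given the other treatments. If all conditional log odds ratios are nonnegative, either of the following suffices:
\begin{equation}\label{intro}
  \sum_k J_{jk}\le\log 4\ \text{ for all } j,
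  \qquad\text{or}\qquad
  \sum_k J_{jk}+7\max_k J_{jk}\le 4\ \text{ for all } j.
\end{equation}
No parametric form is imposed. Leung's theorem is the case $J=0$ of Theorem \ref{tmain}.

Theorem \ref{tsharp} shows that the constants $\log 4$ and $4$ are optimal and that nonnegativity cannot be dropped. The second constant is the familiar uniqueness threshold in logit models of social interactions. Thus, when peer influence is spread over many peers, the representation holds up to that threshold and can fail at it.

Theorem \ref{tall} concerns the entire class of count contrasts, including direct effects at a fixed neighbor count. Among full-support mechanisms, all of these contrasts have the representation exactly when the mechanism is a product distribution reweighted by a log-convex function of the total number treated.

\bigskip\noindent{\bf Related Literature.} \cite{savje} studies exposures that define an estimand without describing the true interference. The closest paper to ours is \cite{leung}, whose framework and notion of representation we adopt. His other results permit correlated treatments, but they either condition on an assigned saturation instead of a realized count, or require the baseline exposure to pin down the neighborhood's treatments as far as outcomes are concerned. \cite{owusu} study the bias that dependent assignment creates in direct-effect formulas and develop a sensitivity analysis. Their Lemma S7 gives monotone couplings conditional on own treatment, whereas the difficulty here comes from conditioning on a sum. \cite{cattaneo} and \cite{liu} study estimation and inference with Ising-type assignment mechanisms like those in Example \ref{eauto}.

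Leung's proof rests on the theorem of \cite{efron} that independent log-concave variables increase stochastically with their sum. \cite{saumard} extend Efron's theorem to dependent pairs. \cite{bbl} prove it for strongly Rayleigh binary vectors, a class that excludes any positive correlation. Our Proposition \ref{pefron} is a version for positively dependent binary vectors, and it also shows that their sum is log-concave. Log-concavity of the sum can be obtained from the theory of Lorentzian polynomials \citep{branden} under a local matrix condition; see \citet[equation (1) with $\delta=1$]{chen}. For nonnegative interactions, that condition allows $\log 2$ for a single pair and a total of about $1$ for diffuse interactions, compared with the optimal $\log 4$ and $4$ in \eqref{intro}.

Two ideas in our proof are borrowed. The passage from single coordinates to all increasing functions is the induction of \cite{feder}. The comparison of the entropy of a midpoint with the entropies of two endpoints comes from work on discrete curvature \citep{ollivier,samson}. In particular, \cite{yancey} uses entropy-maximizing couplings for this purpose, and case (a) of our Lemma \ref{lent} is close to the local criterion of \cite{rapaport}. Our additions are an induction in which monotonicity and log-concavity supply each other's hypotheses, the estimate that reaches the constant $4$, and the stability of both conditions under marginalization.

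\bigskip\noindent{\bf Outline.} Section \ref{sset} fixes notation. Section \ref{sspill} gives a motivating example, the main theorem, applications, and the sharpness result. Section \ref{sall} treats arbitrary count contrasts, and Section \ref{sconc} closes with open questions. Lemmas and proofs are in the appendices.

%----------------------------------------------------------------------
\section{Setup}\label{sset}
%----------------------------------------------------------------------

Let $\N_n=\{1,\dots,n\}$. Unit $i$ has integrable potential outcomes $Y_i(\dd)$, $\dd\in\{0,1\}^n$, and we observe $Y_i=Y_i(\D)$. Its exposure is $T_i=f(i,\D)$ for a nonrandom function $f$. We take the following two assumptions from \cite{leung}. For intervals, $I\ge I'$ means that no point of $I$ is smaller than a point of $I'$.

\begin{named}{UC}\label{aUC}
For each $i$, $Y_i(\cdot)$ and $\D$ are independent given $\C_i$.
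\end{named}

\begin{named}{CT}\label{aCT}
For each $i$ there are disjoint {\em blocks} $B_{i1},\dots,B_{iR}\subseteq\N_n$ and intervals $I_{ir}^{(t)}\ge I_{ir}^{(t')}$ such that, for $s\in\{t,t'\}$,
\begin{equation*}
  f(i,\dd)=s\quad\Longleftrightarrow\quad \sum_{j\in B_{ir}}d_j\in I_{ir}^{(s)}\ \text{ for } r=1,\dots,R.
\end{equation*}
\end{named}

\begin{example}\label{enc}
Given a network with adjacency matrix $(A_{ij})$ and no self-links, the treated neighbor count is $f(i,\dd)=(d_i,\sum_jA_{ij}d_j)$. Its blocks are $\{i\}$ and the set of $i$'s neighbors. A {\em spillover contrast} takes $t=(d,\ell)$ and $t'=(d,\ell')$ with $\ell>\ell'$. We use the same name when the counts are replaced by ordered ranges, such as ``some'' and ``none.''
\end{example}

Both exposure values are assumed to have positive probability given $\C_i=c$, for every $i$ and $c$. We write $p_{i,s}(\cdot\mid c)$ for the probability mass function (PMF) of $\D$ given $T_i=s$ and $\C_i=c$.

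\begin{definition}
The contrast $\tau(t,t')$ has a {\em monotone representation} if, for each $i$, there is a pair $\D^*_{i,t}\ge\D^*_{i,t'}$ a.s., independent of $Y_i(\cdot)$ given $\C_i$, such that $\D^*_{i,s}\sim p_{i,s}(\cdot\mid\C_i)$ for $s\in\{t,t'\}$ and
\begin{equation}\label{rep}
  \tau(t,t')=\frac1n\sum_{i=1}^n\E\big[Y_i(\D^*_{i,t})-Y_i(\D^*_{i,t'})\mid\C_i\big].
\end{equation}
\end{definition}

This is the conclusion of Leung's theorem. It implies that if all effects $Y_i(\dd)-Y_i(\dd')$ with $\dd\ge\dd'$, $f(i,\dd)=t$ and $f(i,\dd')=t'$ share a sign, then $\tau(t,t')$ has that sign.

%----------------------------------------------------------------------
\section{Spillover Contrasts}\label{sspill}
%----------------------------------------------------------------------

\subsection{Sign Reversal}\label{srev}

Take four mutual neighbors and no controls. Let $D_1$, $D_2$ and the pair $(D_3,D_4)$ be independent. The first two are fair coins, and the pair takes the values $00,10,01,11$ with probabilities proportional to $1,1,1,\Gamma$. Thus $\Gamma$ is the odds ratio of the only dependent pair. Let $Y_1(\dd)=d_2$ and let the other outcomes be zero, so that no unit-level effect is negative.

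Compare two treated neighbors with one, that is, $t=(1,2)$ and $t'=(1,1)$. Then
\begin{equation*}
  \tau(t,t')=\frac14\left(\frac{2}{2+\Gamma}-\frac13\right)=\frac{4-\Gamma}{12(2+\Gamma)}.
\end{equation*}
When $\Gamma$ is large, a count of two suggests that units 3 and 4 are the treated ones, which makes unit 2 less likely to be treated. The sign reverses, however, only when $\Gamma>4$. We will show that no larger or more intricate system produces a reversal with less total positive interaction per unit.

\subsection{Representation Result}\label{srep}

Fix $i$ and a value $c$ of the controls, both of which we suppress in the following notation. Let $V$ be the set of units whose treatments are not a.s.\ constant given $\C_i=c$, and let $\mu$ be the conditional PMF of their treatments. We identify an assignment with its set of treated units and write $x+j$ for $x\cup\{j\}$. If $\mu$ is strictly positive, define for distinct $j,k\in V$ and $x\subseteq V\setminus\{j,k\}$
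\begin{equation*}
  \Delta_{jk}(x)=\log\frac{\mu(x+j+k)\,\mu(x)}{\mu(x+j)\,\mu(x+k)},
  \qquad J_{jk}=\max_x\Delta_{jk}(x),\qquad J_{jj}=0.
\end{equation*}
The quantity $\Delta_{jk}(x)$ is the change in $j$'s conditional log odds of treatment when $k$ is switched on and the others stay at $x$. We replace independence with {\em bounded complementarity}.

\begin{named}{BC}\label{aBC}
For each $i$ and $c$, $\mu$ is strictly positive, all $\Delta_{jk}(x)$ are nonnegative, and at least one of the following holds.
\begin{enumerate}
  \item[(a)] The matrix $Q$ with entries $Q_{jk}=e^{J_{jk}/2}-1$ has largest eigenvalue at most $1$.
  \item[(b)] $\sum_kJ_{jk}+7\max_kJ_{jk}\le4$ for every $j$.
\end{enumerate}
\end{named}

\noindent Since $\sum_k(e^{J_{jk}/2}-1)\le\exp(\sum_kJ_{jk}/2)-1$, the first condition in \eqref{intro} implies (a).

We also need to specify which contrasts are covered. Call unit $j$ {\em held fixed} if $d_j$ is constant on $\{\dd\colon f(i,\dd)\in\{t,t'\}\}$. The {\em interaction graph} has vertex set $V$ and joins $j$ and $k$ when $J_{jk}>0$. It need not coincide with the network that defines the exposure.

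\begin{named}{SEP}\label{aSEP}
For each $i$ and $c$, after the units held fixed are deleted from the interaction graph, no connected component meets two different blocks.
\end{named}

\noindent Every spillover contrast in Example \ref{enc} satisfies this automatically, whatever the interaction graph, because unit $i$ is held fixed and only one block remains. These contrasts include Examples 1 and 2 of \cite{leung}. Under conditional independence $J=0$, so Assumptions \ref{aBC} and \ref{aSEP} hold for every count contrast. The next result therefore contains Leung's theorem.

\begin{theorem}\label{tmain}
Under Assumptions \ref{aUC}, \ref{aCT}, \ref{aBC}, and \ref{aSEP}, $\tau(t,t')$ has a monotone representation.
\end{theorem}

The main step is an extension of Efron's theorem. Call a strictly positive PMF on the subsets of a finite set {\em admissible} if $0\le\Delta_{jk}(x)\le J_{jk}$ for all $j,k,x$, for some symmetric matrix $J$ with zero diagonal that satisfies (a) or (b).

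\begin{proposition}\label{pefron}
Let $\mu$ be admissible on $V$. Put $Z_\ell=\sum_{|x|=\ell}\mu(x)$, and let $\mu_\ell$ be $\mu$ conditioned on $|x|=\ell$. Then
\begin{enumerate}
  \item[(i)] $\mu_{\ell+1}$ stochastically dominates $\mu_\ell$ for $0\le\ell<|V|$;
  \item[(ii)] $Z_\ell^2\ge Z_{\ell-1}Z_{\ell+1}$ for $0<\ell<|V|$.
\end{enumerate}
\end{proposition}

\begin{remark}
The two parts are proved together. Parts (i) and (ii) for smaller sets give (i) for $V$. This provides an ordered coupling of $\mu_{\ell-1}$ and $\mu_{\ell+1}$, and the entropy of a random set lying between the coupled sets gives (ii) for $V$. To apply the proposition to a neighborhood, we show that admissibility survives conditioning on the ego and integrating out non-neighbors.
\end{remark}

\begin{remark}\label{rout}
With dependent treatments, a higher neighbor count also predicts more treatment among non-neighbors, and \eqref{rep} includes the effects of those additional treatments. Their number can be bounded when $\beta=\max_j\sum_kJ_{jk}<4$. Let $\delta_j$ be the probability, given $\C_i=c$, that the coupled vectors differ at $j$. Let $B$ be the set of units of $V$ that lie in a block, and let $O=V\setminus B$. For $o\in O$, the probability of treatment given all other treatments is the same function under $t$ and $t'$. Switching $j$ changes it by at most $J_{oj}/4$. Hence $\delta_o\le\sum_jJ_{oj}\delta_j/4$, and summing over $o$ gives
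\begin{equation*}
  \sum_{o\in O}\delta_o\le\frac{\beta}{4-\beta}\sum_{j\in B}\delta_j.
\end{equation*}
For a spillover contrast between counts $\ell$ and $\ell'$, the last sum is $\ell-\ell'$.
\end{remark}

\subsection{Assumption \ref{aBC}}

Two families of mechanisms illustrate the assumption. All parameters below may be arbitrary functions of the controls, and $\Lambda$ is the logistic distribution function.

\bigskip\noindent{\bf Experimental Data.} Two-stage designs correlate treatments within clusters, while neighborhoods often cut across clusters.

\begin{example}\label{eshock}
Each cluster independently draws a shock $\xi\in[0,1]$ from any distribution. Given the shocks, treatments are independent, and a unit $j$ whose cluster drew $\xi$ is treated with probability $\Lambda(\alpha_j+\gamma_j\xi)$, where $\gamma_j\ge0$. Within a cluster,
\begin{equation*}
  \log\mu(x)=\sum_{j\in x}\alpha_j+\psi\Big(\sum_{j\in x}\gamma_j\Big),
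  \qquad
  \psi(u)=\log\E\bigg[\frac{e^{u\xi}}{\prod_j(1+e^{\alpha_j+\gamma_j\xi})}\bigg].
\end{equation*}
Since $\psi''$ is the variance of a distribution on $[0,1]$, we have $0\le\Delta_{jk}\le\gamma_j\gamma_k/4$ within clusters. Across clusters $\Delta_{jk}=0$. If clusters have at most $N$ units and $\gamma_j\le\gamma$, then (b) holds when $(N+6)\gamma^2\le16$. For instance, this covers randomized saturation designs with saturations in $[0.4,0.6]$ and clusters of up to 18 units, for neighbor counts on any network and without conditioning on the saturations.
\end{example}

\noindent{\bf Observational Data.} \cite{leung} obtains independence from a selection game in which units respond to beliefs about their peers. Assumption \ref{aBC} also accommodates responses to realized choices.

\begin{example}\label{eauto}
Units revise their choices one at a time in random order. A revising unit $j$ observes the current choices and takes up treatment with probability $\Lambda(\alpha_j+\sum_{k\ne j}\theta_{jk}d_k)$, where $\theta_{jk}=\theta_{kj}$. The stationary distribution is the autologistic model \citep{besag,blume}
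\begin{equation}\label{auto}
  \mu(\dd)\propto\exp\Big(\sum_j\alpha_jd_j+\sum_{j<k}\theta_{jk}d_jd_k\Big),
\end{equation}
for which $\Delta_{jk}\equiv\theta_{jk}$. Suppose $\theta_{jk}\ge0$ and $\sum_k\theta_{jk}\le\beta$ for all $j$. The condition $\beta<4$ makes the logit best-response map a contraction, and it is the uniqueness threshold of \cite{brock} in zero-one coding. For any such $\beta$, (b) holds as soon as no single coefficient exceeds $(4-\beta)/7$. If $\beta\le\log4$, no restriction on single coefficients is needed. The intercepts are unrestricted in both cases.
\end{example}

\subsection{Sharpness}

For an integer $m\ge1$, let $\ell=\lceil m/2\rceil$ and
\begin{equation*}
  \Gamma_m=\Big(1+\frac1\ell\Big)\Big(1+\frac1{m+1-\ell}\Big)=1+\frac{m+2}{\ell(m+1-\ell)}.
\end{equation*}
Then $\Gamma_1=4$. Also $\Gamma_m\le1+4/m$, because $\ell(m+1-\ell)\ge m(m+2)/4$.

\begin{theorem}\label{tsharp}
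In each of the following cases there are a network, a mechanism \eqref{auto}, nonrandom nondecreasing potential outcomes, and values $t\ge t'$ of the treated neighbor count that have the stated properties and give $\tau(t,t')<0$.
\begin{enumerate}
  \item[(i)] Given $m\ge1$ and $\theta>\log\Gamma_m$: the contrast is a spillover contrast, and each unit has at most $m$ nonzero coefficients $\theta_{jk}$, all equal to $\theta$.
  \item[(ii)] Given $\theta<0$: the contrast is a spillover contrast, one pair has coefficient $\theta$, and all other pairs have coefficient zero.
  \item[(iii)] Given $\theta>0$: the contrast varies own treatment at a fixed neighbor count, one pair has coefficient $\theta$, and all other pairs have coefficient zero.
\end{enumerate}
\end{theorem}

Part (i) with $m=1$ shows that neither the bound $1$ in (a) nor the bound $\log4$ in \eqref{intro} can be raised. Taking $\theta=4/m$ and $m$ large shows that the bound $4$ in (b) cannot be raised, even if $7$ is replaced by a larger constant. We do not claim that $7$ is optimal. It cannot be replaced by any $C<2$, since $4/(m+C)>\log(1+4/m)$ for large $m$. Parts (ii) and (iii) show that neither nonnegativity nor Assumption \ref{aSEP} can be dropped, however weak the dependence.

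The results can also be read in terms of degree. Let $\theta^*(m)$ be the supremum of those $\theta$ for which all spillover contrasts have monotone representations under all unconfounded full-support mechanisms with $0\le\Delta_{jk}\le\theta$ and interaction graph of maximum degree at most $m$. Theorems \ref{tmain} and \ref{tsharp} give
\begin{equation*}
  \max\Big\{2\log\Big(1+\frac1m\Big),\ \frac4{m+7}\Big\}\le\theta^*(m)\le\log\Gamma_m.
\end{equation*}
In particular, $\theta^*(1)=\log4$ and $\theta^*(m)=4/m+O(m^{-2})$.

%----------------------------------------------------------------------
\section{Arbitrary Count Contrasts}\label{sall}
%----------------------------------------------------------------------

Theorem \ref{tsharp}(iii) raises the question of how far independence can be relaxed if every contrast in Assumption \ref{aCT} is to be retained. For full-support mechanisms there is an exact answer. We state it without controls. Under Assumption \ref{aUC}, it applies conditionally on each of their values.

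\begin{theorem}\label{tall}
Let $\D$ have a strictly positive PMF $\mu$ and be independent of the potential outcomes. The following are equivalent.
\begin{enumerate}
  \item[(i)] Every contrast satisfying Assumption \ref{aCT} has a monotone representation.
  \item[(ii)] Every such contrast is nonnegative for all nonrandom nondecreasing potential outcomes.
  \item[(iii)] There are positive numbers $w_1,\dots,w_n$ and $g(0),\dots,g(n)$ such that
  \begin{equation*}
    \mu(x)=g(|x|)\prod_{j\in x}w_j
    \quad\text{and}\quad
    g(\ell)^2\le g(\ell-1)g(\ell+1)\ \text{ for } 0<\ell<n.
  \end{equation*}
\end{enumerate}
\end{theorem}

The factorization in (iii) is the extended Rasch model \citep{tjur}, and independence corresponds to constant $g$. Condition (iii) also holds when treatments are independent with probabilities $\Lambda(\alpha_j+\xi)$ given one population-wide shock $\xi$ of arbitrary distribution. In that case $g(\ell)=\E[e^{\ell\xi}/\prod_j(1+e^{\alpha_j+\xi})]$, which is log-convex by the Cauchy--Schwarz inequality. It holds as well in model \eqref{auto} when all pairs share one nonnegative coefficient of any size. Assumption \ref{aBC} is thus sharp as a uniform guarantee, although particular mechanisms can tolerate stronger dependence.

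%----------------------------------------------------------------------
\section{Conclusion}\label{sconc}
%----------------------------------------------------------------------

Spillover contrasts based on neighbor counts do not need independent treatments to have a causal interpretation. They remain convex averages of ordered comparisons under positive dependence up to explicit thresholds, which are optimal both for a single interacting pair and in the limit of many weak interactions. Contrasts that vary own treatment at a fixed neighbor count are more fragile, since an arbitrarily weak interaction can reverse their sign.

Two questions remain open here. One is the exact value of $\theta^*(m)$ for $m\ge2$. The other is whether Proposition \ref{pefron} extends to interactions of both signs under a comparable bound on their absolute values.

\appendix
\numberwithin{equation}{section}

%----------------------------------------------------------------------
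\section{Supporting Lemmas}
%----------------------------------------------------------------------

A distribution $\nu$ stochastically dominates $\nu'$ if every nondecreasing function has at least as large a mean under $\nu$ as under $\nu'$. We write $\norm{\cdot}$ for the Euclidean norm.

\begin{lemma}[\citealp{strassen}]\label{lstr}
On a finite partially ordered set, $\nu$ stochastically dominates $\nu'$ if and only if there are $X\sim\nu$ and $X'\sim\nu'$ on one probability space with $X\ge X'$ a.s.
\end{lemma}

\begin{lemma}\label{lclose}
Admissibility is preserved by conditioning on the treatments of some units and by taking marginals.
\end{lemma}

\begin{proof}
Conditioning replaces $J$ by a principal submatrix, which preserves (a) and (b). For marginals it suffices to remove one unit $o$. The marginal PMF satisfies
\begin{equation*}
  \log\mu'(x)=\log\mu(x)+\varphi(\lambda(x)),\qquad
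  \lambda(x)=\log\frac{\mu(x+o)}{\mu(x)},\qquad \varphi(u)=\log(1+e^u).
\end{equation*}
Fix distinct $j,k\ne o$ and $x\subseteq V\setminus\{j,k,o\}$. Put $\lambda_0=\lambda(x)$, $u=\Delta_{jo}(x)$, $v=\Delta_{ko}(x)$ and $\eta=\Delta_{jk}(x+o)-\Delta_{jk}(x)$. The values of $\lambda$ at $x+j$, $x+k$ and $x+j+k$ are $\lambda_0+u$, $\lambda_0+v$ and $\lambda_0+u+v+\eta$. Since $0<\varphi'<1$, there is $\sigma\in[0,1]$ with $\varphi(\lambda_0+u+v+\eta)=\varphi(\lambda_0+u+v)+\sigma\eta$. The log odds ratio of $\mu'$ is therefore
\begin{gather*}
  \Delta'_{jk}(x)=(1-\sigma)\Delta_{jk}(x)+\sigma\Delta_{jk}(x+o)+\Psi(u,v),\\
  \Psi(u,v)=\int_0^u\!\!\int_0^v\varphi''(\lambda_0+y+z)\,dz\,dy.
\end{gather*}
As $\varphi''>0$, it follows that
\begin{equation}\label{marg}
  0\le\Delta'_{jk}(x)\le J_{jk}+\Psi(J_{jo},J_{ko}).
\end{equation}

\medskip\noindent{\bf Case (a).} Let $w=e^{\lambda_0}$, $\kappa_1=1+Q_{jo}$ and $\kappa_2=1+Q_{ko}$. Because
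$(1+w\kappa_1^2)(1+w\kappa_2^2)-w(\kappa_1+\kappa_2)^2=(1-w\kappa_1\kappa_2)^2\ge0$,
\begin{align*}
  e^{\Psi(J_{jo},J_{ko})}
  &=1+\frac{w(\kappa_1^2-1)(\kappa_2^2-1)}{(1+w\kappa_1^2)(1+w\kappa_2^2)}\\
  &\le1+\frac{(\kappa_1^2-1)(\kappa_2^2-1)}{(\kappa_1+\kappa_2)^2}
  =\Big(1+\frac{Q_{jo}Q_{ko}}{\kappa_1+\kappa_2}\Big)^2.
\end{align*}
Condition (a) implies $Q_{jk}\le1$, so $1+Q_{jk}\le2\le\kappa_1+\kappa_2$. Hence \eqref{marg} gives
\begin{equation*}
  e^{\Delta'_{jk}(x)/2}-1\le Q'_{jk}:=Q_{jk}+Q_{jo}Q_{ko}.
\end{equation*}
Set $Q'_{jj}=0$. Given a vector $z$ indexed by $V\setminus\{o\}$, extend it to $\bar z$ by $\bar z_o=\sum_{j\ne o}Q_{oj}z_j$. With $Q_{-o}$ denoting the submatrix without $o$,
\begin{equation*}
  z^\top Q'z\le z^\top Q_{-o}z+\bar z_o^2=\bar z^\top Q\bar z-\bar z_o^2\le\norm{\bar z}^2-\bar z_o^2=\norm z^2.
\end{equation*}
So the matrix $J'_{jk}=2\log(1+Q'_{jk})$ bounds $\Delta'$ and satisfies (a).

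\medskip\noindent{\bf Case (b).} Since $\varphi''\le1/4$, \eqref{marg} gives $\Delta'_{jk}\le J'_{jk}:=J_{jk}+J_{jo}J_{ok}/4$. Set $J'_{jj}=0$. Let $r_j$ and $m_j$ be the sum and maximum of row $j$ of $J$, and define $r'_j,m'_j$ likewise. Then $r'_j\le r_j-J_{jo}+J_{jo}r_o/4$ and $m'_j\le m_j+J_{jo}m_o/4$. Therefore
\begin{equation*}
  r'_j+7m'_j\le r_j+7m_j-J_{jo}\Big(1-\frac{r_o+7m_o}{4}\Big)\le4. \qedhere
\end{equation*}
\end{proof}

In the next lemma, $H$ is Shannon entropy in natural units.

\begin{lemma}\label{lent}
Let $L\subset M\subset U$ be random subsets of $V$ with $M\setminus L=\{a\}$ and $U\setminus M=\{b\}$. Suppose that
\begin{enumerate}
  \item[(P1)] given $(L,U)$, the set $M$ is uniform on the two sets strictly between them;
  \item[(P2)] given $M$, the sets $L$ and $U$ are independent.
\end{enumerate}
If $J$ is symmetric and nonnegative, has zero diagonal, and satisfies (a) or (b), then
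\begin{equation*}
  2H(M)-H(L)-H(U)\ge\E[J_{ab}].
\end{equation*}
\end{lemma}

\begin{proof}
By (P1), $a$ and $b$ are exchangeable given $(L,U)$. Define random probability vectors
\begin{equation*}
  p_j=\prob(a=j\mid L)=\prob(b=j\mid L),\qquad q_j=\prob(a=j\mid U)=\prob(b=j\mid U).
\end{equation*}
Let $I_L$ and $I_U$ be the conditional mutual informations of $a$ and $b$ given $L$ and given $U$. Given $L$, knowing $a$ is the same as knowing $M$, and knowing $(a,b)$ is the same as knowing $(M,U)$. Thus
\begin{equation*}
  I_L=2H(M\mid L)-H(M,U\mid L)=2H(L,M)-H(L)-H(L,M,U).
\end{equation*}
Likewise $I_U=2H(M,U)-H(U)-H(L,M,U)$. By (P2), $H(L,M)+H(M,U)-H(L,M,U)=H(M)$, so
\begin{equation*}
  I_L+I_U=2H(M)-H(L)-H(U).
\end{equation*}
It remains to prove that $\E[J_{ab}]\le I_L+I_U$.

\medskip\noindent{\bf Case (a).} Let $\pi_{jk}=\prob(a=j,b=k\mid L)$, which vanishes for $j=k$. By Jensen's inequality,
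\begin{align*}
  \sum_{\pi_{jk}>0}\pi_{jk}\log\frac{p_jp_ke^{J_{jk}/2}}{\pi_{jk}}
  &\le\log\sum_{j\ne k}p_jp_k(1+Q_{jk})\\
  &=\log\big(1-\norm p^2+p^\top Qp\big)\le0.
\end{align*}
Taking expectations gives $\E[J_{ab}]/2\le I_L$. Conditioning on $U$ instead gives $\E[J_{ab}]/2\le I_U$.

\medskip\noindent{\bf Case (b).} Let $p^*_j=\prob(b=j\mid M)$ and $q^*_j=\prob(a=j\mid M)$. Let $\tilde p$ be $p$ with entry $a$ set to zero, and let $\tilde q$ be $q$ with entry $b$ set to zero. Then $p^*$ and $\tilde p$ are supported on $V\setminus M$, while $q^*$ and $\tilde q$ are supported on $M$. Taking square roots entrywise, define
\begin{equation*}
  h_L=\E\norm{\sqrt{p^*}-\sqrt{\tilde p}}^2,\qquad h_U=\E\norm{\sqrt{q^*}-\sqrt{\tilde q}}^2.
\end{equation*}
By (P2), the law of $b$ given $(L,a)$ is $p^*$. Using $\log y\ge2(1-y^{-1/2})$ and $p^*_a=0$,
\begin{equation*}
  I_L=\E\sum_jp^*_j\log\frac{p^*_j}{p_j}\ge\E\norm{\sqrt{p^*}-\sqrt p}^2=\E[p_a]+h_L=\E\norm p^2+h_L.
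\end{equation*}
The same argument applies to $I_U$, so
\begin{equation}\label{lower}
  I_L+I_U\ge\E\big[\norm p^2+\norm q^2\big]+h_L+h_U.
\end{equation}

We next bound $\E[J_{ab}]$ from above. Condition (b) implies $J_{jk}\le1/2$, so we may define $G_{jk}=J_{jk}/(1-5J_{jk}/4)$. For $y,z\ge0$,
\begin{equation}\label{young}
  J_{jk}\,y\le G_{jk}\,z+\tfrac45(\sqrt y-\sqrt z)^2.
\end{equation}
This is trivial if $J_{jk}=0$. Otherwise it follows from the Cauchy--Schwarz bound $y\le z/(1-\sigma)+(\sqrt y-\sqrt z)^2/\sigma$ with $\sigma=5J_{jk}/4$. By (P2), conditioning on $(L,M)$, on $(M,U)$, and on $M$ gives three expressions:
\begin{equation*}
  \E[J_{ab}]=\E\sum_kJ_{ak}p^*_k=\E\sum_jJ_{jb}q^*_j=\E\sum_{j,k}J_{jk}q^*_jp^*_k.
\end{equation*}
Apply \eqref{young} termwise, with $z=\tilde p_k$, $z=\tilde q_j$ and $z=\tilde q_j\tilde p_k$ respectively. This yields
\begin{align}
  \E[J_{ab}]&\le\E[p^\top Gp]+\tfrac45h_L,\label{e1}\\
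  \E[J_{ab}]&\le\E[q^\top Gq]+\tfrac45h_U,\label{e2}\\
  \E[J_{ab}]&\le\E[\tilde q^\top G\tilde p]+\tfrac85(h_L+h_U).\label{e3}
\end{align}
For \eqref{e1} we used that $(G\tilde p)_a=(Gp)_a$, since $G_{aa}=0$, and that $a$ has law $p$ given $L$. Inequality \eqref{e2} is symmetric. For \eqref{e3} we used
\begin{equation*}
  \norm{\sqrt{q^*}\otimes\sqrt{p^*}-\sqrt{\tilde q}\otimes\sqrt{\tilde p}}
  \le\norm{\sqrt{q^*}-\sqrt{\tilde q}}+\norm{\sqrt{p^*}-\sqrt{\tilde p}},
\end{equation*}
which holds because each of the four square-root vectors has norm at most one. Adding \eqref{e1}, \eqref{e2} and twice \eqref{e3},
\begin{equation}\label{sum}
  4\E[J_{ab}]\le\E\big[p^\top Gp+q^\top Gq+2\tilde q^\top G\tilde p\big]+4(h_L+h_U).
\end{equation}

Let $\hat r_j$ and $\hat m_j$ be the sum and maximum of row $j$ of $G$, and let $r_j,m_j$ be those of $J$. We have $p^\top Gp\le\tilde p^\top G\tilde p+2\hat m_ap_a$ and $q^\top Gq\le\tilde q^\top G\tilde q+2\hat m_bq_b$. Moreover $\E[\hat m_ap_a]=\E\sum_j\hat m_jp_j^2$ and $\E[\hat m_bq_b]=\E\sum_j\hat m_jq_j^2$. Since $G$ is symmetric and nonnegative and $\tilde p,\tilde q$ have disjoint supports,
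\begin{equation*}
  (\tilde p+\tilde q)^\top G(\tilde p+\tilde q)\le\sum_j\hat r_j(\tilde p_j+\tilde q_j)^2\le\sum_j\hat r_j(p_j^2+q_j^2).
\end{equation*}
The expectation on the right of \eqref{sum} is therefore at most $\E\sum_j(\hat r_j+2\hat m_j)(p_j^2+q_j^2)$. By (b),
\begin{equation*}
  \hat r_j+2\hat m_j\le\frac{r_j+2m_j}{1-5m_j/4}\le4.
\end{equation*}
Hence $\E[J_{ab}]\le\E[\norm p^2+\norm q^2]+h_L+h_U$, and \eqref{lower} completes the proof.
\end{proof}

\begin{lemma}\label{lrep}
Under Assumption \ref{aUC}, if $p_{i,t}(\cdot\mid c)$ stochastically dominates $p_{i,t'}(\cdot\mid c)$ for all $i$ and $c$, then $\tau(t,t')$ has a monotone representation.
\end{lemma}

\begin{proof}
By Lemma \ref{lstr}, the ordered couplings of the two PMFs form a nonempty polytope. Choose its element of least Euclidean norm, which is a Borel function of the two PMFs. Given $\C_i$, draw $(\D^*_{i,t},\D^*_{i,t'})$ from it independently of $Y_i(\cdot)$. For $s\in\{t,t'\}$, Assumption \ref{aUC} gives
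\begin{equation*}
  \E[Y_i\mid T_i=s,\C_i]=\sum_{\dd}\E[Y_i(\dd)\mid\C_i]\,p_{i,s}(\dd\mid\C_i)=\E[Y_i(\D^*_{i,s})\mid\C_i].
\end{equation*}
Subtracting and averaging over $i$ gives \eqref{rep}.
\end{proof}

%----------------------------------------------------------------------
\section{Proofs}
%----------------------------------------------------------------------

\begin{proof}[Proof of Proposition \ref{pefron}]
We use induction on $N=|V|$. Both claims are trivial for $N\le1$. Let $N\ge2$. By Lemma \ref{lclose}, both claims hold for $\mu$ conditioned on the treatment of any one unit. Claim (i) is trivial for $\ell=0$ and $\ell=N-1$, so in Steps 1 and 2 we fix $1\le\ell\le N-2$.

\medskip\noindent{\bf Step 1: single coordinates.} Fix $o\in V$. For $0\le m\le N-1$, let $v_m$ and $u_m$ be the sums of $\mu(x)$ and of $\mu(x+o)$ over the $m$-element subsets $x$ of $V\setminus\{o\}$. The ratio $u_m/v_m$ is the mean of $\mu(x+o)/\mu(x)$ under $\mu$ conditioned on $o\notin x$ and $|x|=m$. This function of $x$ is nondecreasing because $\Delta_{jo}\ge0$. The induction hypotheses (i) and (ii) therefore give, respectively,
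\begin{equation*}
  \frac{u_{\ell-1}}{v_{\ell-1}}\le\frac{u_\ell}{v_\ell}
  \qquad\text{and}\qquad
  \frac{v_{\ell-1}}{v_\ell}\le\frac{v_\ell}{v_{\ell+1}}.
\end{equation*}
Multiplying, $u_{\ell-1}/v_\ell\le u_\ell/v_{\ell+1}$. These are the odds of $o\in x$ under $\mu_\ell$ and $\mu_{\ell+1}$. Thus $\mu_\ell(o\in x)\le\mu_{\ell+1}(o\in x)$ for every $o$.

\medskip\noindent{\bf Step 2: claim (i).} This step follows \cite{feder}. Let $\phi$ be nondecreasing. Under $\mu_\ell$, the indicators of $o\in x$ have a constant sum, so their covariances with $\phi$ sum to zero. Choose $o$ with nonnegative covariance. For $m\in\{\ell,\ell+1\}$, let $\pi_m=\mu_m(o\in x)\in(0,1)$, and let $\phi^1_m$ and $\phi^0_m$ be the means of $\phi$ under $\mu_m$ given $o\in x$ and given $o\notin x$.

The choice of $o$ gives $\phi^1_\ell\ge\phi^0_\ell$. The induction hypothesis gives $\phi^1_{\ell+1}\ge\phi^1_\ell$ and $\phi^0_{\ell+1}\ge\phi^0_\ell$. Step 1 gives $\pi_{\ell+1}\ge\pi_\ell$. Hence
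\begin{align*}
  \pi_{\ell+1}\phi^1_{\ell+1}+(1-\pi_{\ell+1})\phi^0_{\ell+1}
  &\ge\pi_{\ell+1}\phi^1_\ell+(1-\pi_{\ell+1})\phi^0_\ell\\
  &\ge\pi_\ell\phi^1_\ell+(1-\pi_\ell)\phi^0_\ell,
\end{align*}
which proves (i) for $\mu$.

\medskip\noindent{\bf Step 3: claim (ii).} Now fix $1\le\ell\le N-1$. Consider all laws of triples $L\subset M\subset U$ with $L\sim\mu_{\ell-1}$, $|M|=\ell$ and $U\sim\mu_{\ell+1}$. This set is compact, and it is nonempty by (i) and Lemma \ref{lstr}. Choose a law that maximizes $H(L,M,U)$.

This law satisfies (P1). Otherwise, redrawing $M$ uniformly between $L$ and $U$ would preserve the constraints and strictly increase entropy. It also satisfies (P2). Otherwise the same would be true of redrawing $L$ and $U$ independently from their conditional laws given $M$.

For any random $m$-element set $X$, nonnegativity of relative entropy gives $\log Z_m\ge H(X)+\E[\log\mu(X)]$, with equality when $X\sim\mu_m$. Apply the inequality to $M$ and the equality to $L$ and $U$. By (P1), $2\E[\log\mu(M)]=\E[\log\mu(L+a)+\log\mu(L+b)]$. Therefore
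\begin{equation*}
  \log\frac{Z_\ell^2}{Z_{\ell-1}Z_{\ell+1}}\ge2H(M)-H(L)-H(U)-\E[\Delta_{ab}(L)].
\end{equation*}
The right side is nonnegative by $\Delta_{ab}(L)\le J_{ab}$ and Lemma \ref{lent}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{tmain}]
Fix $i$ and $c$. By Lemmas \ref{lstr} and \ref{lrep}, it suffices to construct an ordered coupling of $p_{i,t}(\cdot\mid c)$ and $p_{i,t'}(\cdot\mid c)$. Units outside $V$ receive their constant values in both vectors. Removing them shifts the two intervals of each block by the same amount, so we may assume $V=\N_n$.

\medskip\noindent{\bf Reduction to one block.} Both exposure events are invariant under permutations within a block and place no restriction on units outside the blocks. The set $F$ of units held fixed is therefore a union of blocks. Let $\nu$ be the law of the treatments on $V\setminus F$ given the prescribed values on $F$. It is admissible by Lemma \ref{lclose}.

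For each remaining nonempty block $B_{ir}$, let $W_r$ be the union of the components of the interaction graph on $V\setminus F$ that meet it. These sets are disjoint by Assumption \ref{aSEP}. Let $W_0$ contain the other units of $V\setminus F$. For $j,k$ in different sets, $\Delta_{jk}\equiv0$. Thus, for $j\in W_r$, the ratio $\nu(x+j)/\nu(x)$ depends only on $x\cap W_r$. Adding the elements of $x$ one at a time shows that $\nu(x)/\nu(\varnothing)=\prod_r\big(\nu(x\cap W_r)/\nu(\varnothing)\big)$.

The subvectors on the sets $W_r$ are hence independent under $\nu$. They remain so given either exposure event, which restricts each of them separately. We use the same draw on $W_0$ in both vectors and couple the other sets independently. It remains to treat one set $W=W_r$, with block $B=B_{ir}$ and intervals $I^{(t)}\ge I^{(t')}$.

\medskip\noindent{\bf Coupling on the block.} As in \citet[Lemma B.4]{leung}, first draw counts $S$ and $S'$ independently from the law under $\nu$ of the number treated in $B$, conditioned to lie in $I^{(t)}$ and in $I^{(t')}$ respectively. Then $S\ge S'$. The marginal of $\nu$ on $B$ is admissible by Lemma \ref{lclose}. By Proposition \ref{pefron} and Lemma \ref{lstr}, its conditional laws at counts $S$ and $S'$ have an ordered coupling. Draw the two subvectors on $B$ from that coupling.

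\medskip\noindent{\bf Coupling off the block.} List $W\setminus B$ as $o_1,o_2,\dots$. By Lemma \ref{lclose}, the marginal of $\nu$ on $B\cup\{o_1,\dots,o_h\}$ has nonnegative log odds ratios. The probability that $o_h$ is treated, given the treatments on $B\cup\{o_1,\dots,o_{h-1}\}$, is thus nondecreasing in those treatments. Conditioning further on the count in $B$ does not change it.

Generate coordinate $o_h$ of both vectors by comparing one new uniform random variable with their respective conditional probabilities. Each step preserves the order, and the resulting vectors have the required laws.
\end{proof}

\begin{proof}[Proof of Theorem \ref{tsharp}]
In all three constructions there are no controls, all $\alpha_j$ are zero, and $Y_i\equiv0$ for $i\ne1$.

\medskip\noindent{\bf (i).} Take $n=m+3$ mutual neighbors. Let $\theta_{jk}=\theta$ for distinct $j,k\in\{3,\dots,n\}$ and $\theta_{jk}=0$ otherwise. Let $Y_1(\dd)=d_2$, $\ell=\lceil m/2\rceil$, $t=(1,\ell+1)$ and $t'=(1,\ell)$. The number treated in $\{3,\dots,n\}$ has PMF proportional to $z_h=\binom{m+1}{h}e^{\theta h(h-1)/2}$. The odds of $D_2=1$ are $z_\ell/z_{\ell+1}$ given $T_1=t$ and $z_{\ell-1}/z_\ell$ given $T_1=t'$. Their ratio is
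\begin{equation*}
  \frac{z_\ell^2}{z_{\ell-1}z_{\ell+1}}=\Gamma_me^{-\theta}<1,
\end{equation*}
so $\tau(t,t')<0$.

\medskip\noindent{\bf (ii).} Take the path network $1$--$2$--$3$, with $\theta_{23}=\theta$ the only nonzero coefficient. Let $Y_1(\dd)=d_3$, $t=(1,1)$ and $t'=(1,0)$. Then $3\tau(t,t')=\Lambda(\theta)-1/2<0$.

\medskip\noindent{\bf (iii).} Take three mutual neighbors, with $\theta_{12}=\theta$ the only nonzero coefficient. Let $Y_1(\dd)=d_3$, $t=(1,1)$ and $t'=(0,1)$. Then $3\tau(t,t')=1/(1+e^\theta)-1/2<0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{tall}]
Statement (i) implies (ii) by \eqref{rep}, because the couplings depend only on $\mu$ and the exposure.

\medskip\noindent{\bf (ii) implies (iii).} In each contrast below, all units share the same vector of block counts as their exposure and the same outcome function.

Take distinct $j,k,o$ and $x\subseteq\N_n\setminus\{j,k,o\}$. Let the block $\{j,k\}$ have count one under both exposure values. Let the block $\{o\}$ have count one under $t$ and zero under $t'$. Make every other unit a block whose treatment is fixed according to $x$. By (ii) with outcomes $d_j$ and $d_k$, neither unit is less likely to be treated under $t$ than under $t'$. The two probabilities sum to one in both cases, so neither changes. That is,
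\begin{equation*}
  \frac{\mu(x+o+j)}{\mu(x+o+k)}=\frac{\mu(x+j)}{\mu(x+k)}.
\end{equation*}
Put $w_j=\mu(\{j\})$. Induction on $|x|$ gives $\mu(x+j)/\mu(x+k)=w_j/w_k$ whenever $j,k\notin x$; for $n\le2$ this holds trivially. Thus $\mu(x)/\prod_{j\in x}w_j$ is unchanged when one element of $x$ is exchanged for another unit. It is therefore a function $g(|x|)$.

Next take $x\subseteq\N_n\setminus\{j,k\}$ with $|x|=\ell-1$. Fix all units other than $j,k$ according to $x$, compare $d_k=1$ with $d_k=0$, and let the outcome be $d_j$. Then (ii) gives $\Delta_{jk}(x)\ge0$, which reads $g(\ell-1)g(\ell+1)\ge g(\ell)^2$.

\medskip\noindent{\bf (iii) implies (i).} Fix $i$, and let $B_{i0}$ be the set of units in no block. Draw the vector of counts in $B_{i1},\dots,B_{iR}$ from its law given $T_i=t$ and, independently, from its law given $T_i=t'$. Assumption \ref{aCT} makes the two vectors ordered. Let $S\ge S'$ be their totals.

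Given block counts with total $S$, the count in $B_{i0}$ has PMF proportional to $g(S+h)e_h$, where $e_h=\sum_{x\subseteq B_{i0},\,|x|=h}\prod_{j\in x}w_j$. Log-convexity makes $g(S+h)/g(S'+h)$ nondecreasing in $h$. The two conditional laws are thus ordered by likelihood ratio, hence stochastically, and we draw ordered counts for $B_{i0}$ as well.

Given all $R+1$ counts, the factor $g$ is constant. The subvectors on $B_{i0},\dots,B_{iR}$ are then independent, and each is distributed as independent Bernoulli variables with odds $w_j$ conditioned on their sum. Efron's theorem, which is Proposition \ref{pefron}(i) with $J=0$ in this setting, gives an ordered coupling on each of these sets. Lemma \ref{lrep} now yields (i).
\end{proof}

%----------------------------------------------------------------------
\end{document}
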